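# Higher-Order Certification for Randomized Smoothing Terminates

Claude

*Autonomous unpublished manuscript*

## Abstract

The derivatives of a Gaussian-smoothed classifier at one input can be used to certify its robustness. Mohapatra et al. showed that infinitely many derivatives determine the smoothed classifier, and that first order suffices for a linear base classifier.

We prove that this hierarchy terminates for every base classifier with an algebraic decision boundary, once a bound on its degree is known. This covers ReLU networks, polynomial networks and decision trees. The results are as follows: 1) If the classifier reads $n$ linear features and its boundary lies in a hypersurface of degree $D$, then order $13nD$ gives the exact safety region, for all threat models at once. This order is optimal up to a constant factor, and no genericity or conditioning assumption is needed. 2) The result is stable. Derivatives known to precision $\eta$ give a nearly exact certificate out to distance $\sigma(\sqrt{2\log(1/\eta)}-O(1))$, which is optimal up to the additive term. 3) For fixed $n$ and $D$, ordinary smoothing samples yield a nearly exact certificate in polynomial time. The same algorithm learns all these classifiers from Gaussian examples in time polynomial in the input dimension and the inverse error.

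## 1 Introduction

A small change to an input can change the prediction of a neural network. A robustness certificate addresses this by giving a *safety region* of perturbations on which the prediction is provably constant. *Randomized smoothing* [2, 3] obtains such certificates by averaging a base classifier $f$ over noise, which produces a smoothed classifier $g$.

The standard certificate uses only the value $g(x)$, and the ball it returns can be a tiny part of the true safety region. Mohapatra et al. [1] proposed using the derivatives of $g$ at $x$ as well. They justified this with two results. Under Gaussian noise $g$ is entire, so its full Taylor series determines it. If $f$ is a binary linear classifier, the value and gradient already give the exact region.

These results leave open what happens for neural networks. Is any finite order exact? If so, does the order depend on the weights, and does the conclusion survive estimation error? Analyticity answers none of these questions.

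We answer them for all classifiers with algebraic decision boundaries. Our contributions are:

1. We prove a pointwise inequality that bounds any function that is locally constant off a hypersurface by its Gaussian moments of degree $O(nD)$ (Theorem 1). The hypersurface may be singular or unbounded, and may cut out exponentially many regions.
2. We deduce that order $13nD$ is exact (Corollary 1), and show that order $nD/8$ can be necessary (Proposition 1). The order is independent of the weights, the input, the noise level and the number of classes.
3. We determine how far these derivatives certify when they are only estimated (Theorem 2 and Proposition 2).
4. We give a polynomial-time certifier that is sound for every base classifier and nearly exact on our class (Theorem 3).

## 2 Background and Related Works

### 2.1 Related Works

**Higher-Order Certificates.** Gradient-based certificates were introduced in [1] and, concurrently, by Levine et al. [4]. Zhang and Frank [5] treat regression. Certificates that use additional noise distributions appear in [6, 7], and limits on zeroth-order certificates in [8, 9]. To our knowledge, no terminating order was known for the class considered here.

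**Recovery from Moments.** Derivatives of $g$ are Gaussian moments of $f$. Chow's argument [10] shows that a polynomial threshold function of degree $k$ is determined by its moments up to degree $k$; see [11] for a stable version. That argument needs one polynomial whose sign gives the label, which already fails for a quadrant. Convex polytopes are recovered from moments in [13]. The closest work is that of Lasserre and Putinar [14], who use moments of order $3D$ to find a polynomial vanishing on the boundary of a bounded domain. We determine the value on every region, with stability uniform over the class. For this task the order must grow with the dimension.

**Learning from Gaussian Examples.** Polynomial-time learners are known for polynomial threshold functions, for intersections of a fixed number of halfspaces [11, 15], and for one-hidden-layer ReLU networks of fixed width [16]. The algorithm of [17] handles deeper ReLU networks in time exponential in the inverse error. General results on functions of a few linear features [18, 19] are expressed through moment parameters of the particular function. Theorem 3 needs only $n$ and $D$.

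**Integral Formulas.** Our kernel uses the weighted formulas of Berndtsson and Andersson [20], Berndtsson's division weights [21], and Andersson's formalism [22]. Pairing real regions with dual complex cycles is classical for hypergeometric integrals [23]. The step specific to this paper is to place the dual cycles, with uniformly bounded volume growth, in a set where the kernel is controlled.

### 2.2 Preliminaries and Notations

A base classifier is a measurable map $f$ from $\mathbb R^d$ to the probability simplex over the classes. Hard labels are one-hot vectors, and classifiers that agree almost everywhere are identified. We write $g=f\star\mu$ with $\mu=\mathcal N(0,\sigma^2I)$, and
$$\mathbf S^g(x)=\{\delta:\arg\max g(x+\delta)=\arg\max g(x)\}.$$

The Euclidean norm is $|\cdot|$, and $Z$ denotes a standard Gaussian vector. For functions, $\|\cdot\|_2$ is the Gaussian $L^2$ norm and $\Pi_k$ is the orthogonal projection onto polynomials of degree at most $k$.

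Let $F$ be bounded and $G=F\star\mu$. Differentiating the Gaussian density gives $\sigma^{|\beta|}\partial^\beta G(x)=\mathbb E[F(x+\sigma Z)\mathrm{He}_\beta(Z)]$, where $\mathrm{He}_\beta$ is a Hermite polynomial. Hence
$$J_k(G;x):=\Big(\sum_{|\beta|\le k}\frac{\sigma^{2|\beta|}}{\beta!}\,\big(\partial^\beta G(x)\big)^2\Big)^{1/2}=\big\|\Pi_k[F(x+\sigma\,\cdot)]\big\|_2 .\tag{1}$$

## 3 A Finite-Order Framework for Randomized Smoothing

**Definition 1.** Let $1\le n\le d$ and $D\ge1$. A classifier belongs to $\mathcal F_{n,D}$ if it depends only on the orthogonal projection onto a subspace $V$ of dimension at most $n$, and is constant on each connected component of $\{Q\ne0\}$ for some nonzero polynomial $Q$ on $V$ of degree at most $D$.

Taking $n=d$ imposes no restriction on the features. Any function of the signs of $M$ polynomials of degree $r$ has $D\le Mr$.

More generally, consider a program that outputs a label after at most $s$ arithmetic operations and comparisons on $n$ linear features. Its computation tree has at most $2^s$ tests, each on a rational function of degree at most $2^s$. Multiplying the nonzero numerators and denominators gives a valid $Q$ with $D\le2\cdot4^s$, whatever real constants the program uses. This includes networks with ReLUs, max pooling, polynomial activations and hard attention.

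We use the certificate of [1], with competing classifiers drawn from this class:
$$\mathbf{SR}_k(x)=\bigcap\big\{\mathbf S^h(x)\;:\;h=f'\star\mu,\ f'\in\mathcal F_{n,D},\ \nabla^jh(x)=\nabla^jg(x)\text{ for }0\le j\le k\big\}.$$
The certifier knows $n$ and $D$. It does not know $V$, $Q$ or the labels.

**Discussion.** Some restriction on the competitors is needed to determine $g$. Among all $[0,1]$-valued functions, only polynomial threshold functions are determined by finitely many moments. This is the classical Markov–Krein characterization [12].

All proofs are in the appendix.

### 3.1 Rigidity Properties of $\mathcal F_{n,D}$

**Theorem 1 (Pointwise Moment Inequality).** *Let $n,D\ge1$ and $k=(2n+1)D+n+1$. There is a constant $C=C(n,D)$ with the following property. Let $Q$ be a real polynomial on $\mathbb R^n$ of degree at most $D$ with $\|Q\|_2=1$. If a real function $F$ is constant on each connected component of $\{Q\ne0\}$, then*
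$$|F(y)|\;|Q(y)|^{n+1}\,e^{-|y|^2/2}\;\le\;C\,\|\Pi_kF\|_2\qquad\text{for every }y\in\mathbb R^n .$$

The inequality is uniform in $Q$. In particular, a large region can be read off from the moments even if other regions are arbitrarily thin.

The proof extends $\Psi=Q^{n+1}e^{-|y|^2/2}$ holomorphically to $\mathbb C^n$. We show that a real region on which $|\Psi|$ exceeds $a$ somewhere has a dual cycle inside $\{|\Psi|\ge a\}$. This cycle has intersection number one with that region and zero with the others. An explicit kernel converts these intersection numbers into Gaussian moments of degree at most $k$. The kernel is singular only through a factor $1/\Psi$, so it is controlled on the cycle.

### 3.2 Certification Using Finite-Order Information

**Theorem 2 (Stable Determination).** *Let $f,f'\in\mathcal F_{n,D}$, $g=f\star\mu$, $h=f'\star\mu$ and $k=13nD$. Fix an input $x$ and a class $c$, and put $\eta=J_k(g_c-h_c;x)$.*

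*(a) There is $C=C(n,D)$ such that*
$$\mathbb E\,\big|f(x+\sigma Z)_c-f'(x+\sigma Z)_c\big|\le C\eta^{1/k}.$$

*(b) For each $\tau\in(0,1)$ there is $C'=C'(n,D,\tau)$ such that*
$$|g(z)_c-h(z)_c|\le\tau\quad\text{whenever}\quad|z-x|\le\sigma\Big(\sqrt{2\log(1/\eta)}-C'\Big).$$

If $\eta=0$ for every class, part (a) gives $f=f'$ almost everywhere. Thus:

**Corollary 1 (Termination).** *If $f\in\mathcal F_{n,D}$ and $k\ge13nD$, then $\mathbf{SR}_k(x)=\mathbf S^g(x)$ for every $x$ and every $\sigma>0$.*

**Exactness Remark.** Corollary 1 gives the whole multi-class safety region, without reduction to a binary problem. It therefore gives the exact radius for every norm and every subspace threat model.

Both the order and the distance are essentially optimal.

**Proposition 1 (Optimal Order).** *Let $n$ be even and $D$ a multiple of $4$. There is a binary hard-label classifier in $\mathcal F_{n,D}$ for which $\mathbf{SR}_k(0)\ne\mathbf S^g(0)$ for every $k<nD/8$.*

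Hence the terminating order is $\Theta(nD)$ for all $n\ge2$ and $D\ge4$.

**Proposition 2 (Optimal Distance).** *Fix $k$ and $x$. For all sufficiently small $\eta$, there are a constant classifier and a linear classifier whose smoothings are within $\eta$ in $J_k(\cdot\,;x)$, although the latter changes its prediction at distance $\sigma(\sqrt{2\log(1/\eta)}+1)$ from $x$.*

## 4 Numerical Estimation of Finite-Order Information

Corollary 1 is an optimization over all of $\mathcal F_{n,D}$, and it relies on the bounds $n,D$ being correct. We can avoid both difficulties. The algorithm below estimates the derivatives, uses them to find $n$ features, fits a table on those features, and validates the table on fresh samples. We count real arithmetic operations, treating Gaussian quantiles and eigendecompositions as polynomial-time primitives.

**Theorem 3 (Polynomial-Time Certification).** *Fix $n,D$. There is an algorithm that takes $x$, a class $c$, $R\ge0$ and $\tau,\alpha\in(0,1)$, and evaluates $f$ only at independent samples from $\mathcal N(x,\sigma^2I)$. With $\varepsilon=\tau^2e^{-R^2}$, it uses at most*
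$$C(n,D)\,\alpha^{-1}(d/\varepsilon)^{O(nD)}$$
*evaluations and operations. It either abstains or returns a table $\hat f$ on $n$ linear features.*

*(Soundness.) For every base classifier $f$, with probability at least $1-\alpha$, either it abstains or $\hat g=\hat f\star\mu$ satisfies*
$$\mathbb E\big|f(x+\sigma Z)_c-\hat f(x+\sigma Z)\big|\le\varepsilon,\qquad\sup_{|z-x|\le\sigma R}|g(z)_c-\hat g(z)|\le\tau .$$

*(Completeness.) If $f\in\mathcal F_{n,D}$, it abstains with probability at most $\alpha$.*

The certified region for class $c$ is $\{\delta:|\delta|\le\sigma R,\ \hat g(x+\delta)>\frac12+\tau\}$. It contains every $\delta$ in that ball with $g(x+\delta)_c>\frac12+2\tau$. The first error bound also says that the algorithm learns $\mathcal F_{n,D}$ from Gaussian examples in time polynomial in $d$ and $1/\varepsilon$.

## 5 Conclusion and Future Work

For classifiers with algebraic decision boundaries, higher-order certification becomes exact at order $\Theta(nD)$ and is stable at that order.

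The result is structural. The degree $D$ is very large for practical networks, and our constant $C(n,D)$ is not explicit. The sample cost also remains exponential in $R^2$, so we do not obtain cheap $\ell_\infty$ certificates of large radius. An effective bound on the constant, and an extension to non-algebraic activations, are natural next problems.

## Broader Impact

These certificates concern the stability of a prediction, not its correctness. Theorem 2 also has a confidentiality consequence: sufficiently precise derivatives at a single input reveal the base classifier. A service that publishes higher-order certification data may therefore disclose its model.

# Appendix

## A Mathematical Preliminaries

**Anti-Concentration [24].** There is an absolute constant $C_0$ such that every nonzero polynomial $P$ of degree at most $D$ satisfies
$$\mathbb P\big(|P(Z)|\le t\|P\|_2\big)\le C_0D\,t^{1/D}\qquad(t>0).$$

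**Definable Sets.** A set is *definable* if it is described by a first-order formula over the reals using $+,\times,<,\exp$ and real constants. A family is definable if it is definable jointly in the point and the parameter. This structure is o-minimal [25], which has the following standard consequences.

- *Triangulation* [26, Ch. 8]. A compact definable set has a finite definable triangulation compatible with any finite list of definable subsets.
- *Triviality* [26, Ch. 9]. Take a definable family of sets with finitely many distinguished subsets. Its parameter space splits into finitely many definable parts. On each part, a definable family of homeomorphisms carries one fixed member to every other member and respects the distinguished subsets.
- *Volume growth* (Cauchy–Crofton; see [27]). For a definable family of sets of dimension at most $j$, there is one constant $C$ such that every member has $j$-dimensional volume at most $Cr^j$ in every ball of radius $r$.
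- *Stokes' formula* [28]. Smooth forms can be integrated over compact definable chains. Stokes' formula holds, and integration gives the usual pairing with singular homology.

Homology has real coefficients. For a simplicial chain $\Gamma$, we write $|\Gamma|$ for the sum of the volume measures of its simplices, weighted by the absolute values of their coefficients.

**Intersection Numbers [29, Chs. VII–VIII].** Let $B\subset\mathbb C^n$ be an open ball, let $K\subset\bar B$ be compact and definable, and let $L=K\cap\partial B$. By Poincaré–Lefschetz duality, the intersection pairing
$$H_n(B,B\setminus K)\times H_n(K,L)\to\mathbb R$$
is nondegenerate. Homeomorphisms of closed balls preserve it up to sign. By excision, the first group equals $H_n(\mathbb C^n\setminus L,\mathbb C^n\setminus K)$.

With a suitable sign convention, the intersection number $A\cdot\Gamma$ is the degree at $0$ of the map $u(x,y)=x-y$ on $A\times\Gamma$. Thus, if a smooth $2n$-form $\Theta$ on $\mathbb C^n$ is supported in a ball about $0$ that misses $u(\partial(A\times\Gamma))$, then
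$$\int_{A\times\Gamma}u^*\Theta=(A\cdot\Gamma)\int_{\mathbb C^n}\Theta.\tag{2}$$

## B Proofs for A Finite-Order Framework for Randomized Smoothing

### B.1 Rigidity Properties of $\mathcal F_{n,D}$

In this subsection $k=(2n+1)D+n+1$, constants $C$ depend only on $n,D$, and $d$ denotes the exterior derivative. Let $Q$ be as in Theorem 1, so that its coefficients are bounded by $C$. For $y\in\mathbb C^n$, put
$$\Psi(y)=Q(y)^{n+1}e^{-y\cdot y/2},\qquad y\cdot y=\sum_jy_j^2,\qquad\langle y\rangle=(1+|y|^2)^{1/2}.$$

For $a>0$ and $\rho>1$, call $(Q,a,\rho)$ *admissible* if
$$|\Psi(y)|<a\quad\text{whenever }|\operatorname{Im}y|\le1\text{ and }|y|\ge\rho-1.\tag{3}$$
For fixed $Q$ and $a$, this holds for all large $\rho$. Given an admissible triple, set
$$B=\{y\in\mathbb C^n:|y|<\rho\},\qquad K=\{y\in\bar B:|\Psi(y)|\ge a\},\qquad L=K\cap\partial B .$$

A *cell* is a connected component of $\{x\in\mathbb R^n\cap B:Q(x)\ne0\}$, with the standard orientation. There are finitely many cells. The boundary of a cell $A$ in $\mathbb R^n$ lies in $\{Q=0\}\cup\{|x|=\rho\}$, so it misses $K$. Thus $A\cap K$ is compact and $A$ has a fundamental class $[A]\in H_n(B,B\setminus K)$. This class is represented by a finite union of small cubes in $A$ whose interior contains $A\cap K$.

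**Lemma 1 (Independence of Cells).** *If $\sum_A\lambda_A[A]=0$, then $\lambda_A=0$ for every cell that meets $\{|\Psi|>a\}$.*

*Proof.* Let $\lambda:\mathbb R^n\to\mathbb R$ equal $\lambda_A$ on $A$ and zero outside the cells. By hypothesis, the corresponding combination of cubes is a boundary plus a compact smooth chain in $B\setminus K$.

Fix a real polynomial $P$. For each integer $m\ge0$, the holomorphic form $P\Psi^m\,dy_1\wedge\dots\wedge dy_n$ is closed, so its integral over a boundary is zero. We have $|\Psi|<a$ on $B\setminus K$, which also contains the parts of the cells outside the cubes. Therefore
$$\int_{\mathbb R^n}\lambda P\,\Psi^m\,dx=O(a^m)\qquad(m\to\infty).$$

Let $\nu$ be the pushforward of $\lambda P\,dx$ under $\Psi:\mathbb R^n\to\mathbb R$. It is a compactly supported signed measure with moments $O(a^m)$. The expansion at infinity of its Cauchy transform $\int(t-s)^{-1}\nu(ds)$ therefore converges for all $|t|>a$. So the transform continues holomorphically across the real points with $|t|>a$. By Stieltjes inversion, $\nu$ vanishes outside $[-a,a]$. In particular,
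$$\int_{\{|\Psi|>a\}}\lambda P\,dx=0.$$
This holds for every $P$, and $\lambda$ has bounded support. By the Weierstrass approximation theorem, $\lambda=0$ almost everywhere on $\{|\Psi|>a\}$. ∎

**Lemma 2 (Dual Cycles).** *Let $A_0$ be a cell that meets $\{|\Psi|>a\}$. There is a definable $n$-chain $\Gamma$ in $K$, with $\partial\Gamma$ in $L$, such that $A_0\cdot\Gamma=1$ and $A\cdot\Gamma=0$ for all other cells. Moreover,*
$$\int\langle y\rangle^{-n-1}\,d|\Gamma|\le C,\qquad|\partial\Gamma|(L)\le C\rho^{n-1}.$$

*Proof.* By Lemma 1, $[A_0]$ is not in the span of the classes of the other cells. Nondegeneracy of the intersection pairing gives a class in $H_n(K,L)$ with the required intersection numbers. It has a simplicial representative in a definable triangulation of $(K,L)$.

It remains to choose these representatives uniformly. The admissible triples form a definable set. Apply triviality to the family of balls $\bar B$, with the distinguished subsets
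$$\partial B,\qquad K,\qquad\bar B\cap\{|\Psi|>a\},\qquad\mathbb R^n\cap B\cap\{Q\ne0\}.$$
In each of the finitely many parts, fix one triple. Choose a chain as above for each of its cells that meets $\{|\Psi|>a\}$, and transport these chains to the other triples in that part. The homeomorphisms carry cells to cells and preserve intersection numbers up to sign. After a sign change if needed, the transported chains have the required intersection numbers.

Their coefficients come from a finite list that depends only on $n,D$. Their simplices and faces come from finitely many definable families. Volume growth gives $|\Gamma|(\{|y|\le r\})\le Cr^n$ for all $r$, as well as the bound on $\partial\Gamma$. Summing over dyadic shells gives the integral bound. ∎

The next lemma concerns forms on $X=\mathbb R^n\times\{y\in\mathbb C^n:Q(y)\ne0\}$. Points are written $(x,y)$, and $u=x-y$.

**Lemma 3 (Kernel).** *There is a smooth $2n$-form $\Omega$ on $X$ whose coefficients have the form*
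$$\frac{p(x,y)\,e^{-|x|^2/2}}{\Psi(y)},\tag{4}$$
*where $p$ is a polynomial in $x$ of degree at most $k$ with coefficients bounded by $C\langle y\rangle^{-n-1}$. For every $0<\epsilon<1$, it can be written as*
$$\Omega=u^*\Theta+d\Lambda,$$
*where $\Theta$ and $\Lambda$ are smooth and:*

*(i) $\Theta$ is supported in $\{|u|<\epsilon\}\subset\mathbb C^n$, and $|\int\Theta|=(2\pi)^n$;*

*(ii) $\Lambda=0$ wherever $Q(x)=0$ and $|u|\ge\epsilon$;*

*(iii) $|\Lambda|\le C\langle x\rangle^ke^{-|x|^2/2}\langle y\rangle^{-n-1}/|\Psi(y)|$ wherever $|u|\ge1$.*

*Proof.* **The algebra.** Adjoin odd symbols $e_1,\dots,e_n$ to the complex differential forms on $X$. They anticommute with each other and with $1$-forms. Work modulo the ideal generated by $du_1,\dots,du_n$.

Let $\mathcal D$ be the odd derivation that equals $d$ on forms and satisfies $\mathcal De_j=u_j$. Since $du_j=0$ in the quotient, $\mathcal D^2=0$. For a vector $q$ of functions,
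$$\mathcal D(q\cdot e)=q\cdot u+dq\cdot e.$$

For an element $\omega$, let $T(\omega)$ be its coefficient of $e_1\cdots e_n$, wedged on the right with $du_1\wedge\dots\wedge du_n$. This is a well-defined form on $X$. Replacing a symbol $e_j$ by $u_j$ lowers the degree in $e$, so
$$T(\mathcal D\omega)=dT(\omega).\tag{5}$$

**The weights.** Put $q_j(x,y)=\int_0^1\partial_jQ(y+tu)\,dt$. These are polynomials of degree at most $D-1$ with coefficients bounded by $C$, and $q\cdot u=Q(x)-Q(y)$. Define
$$\begin{aligned}
\omega_1&=1+\mathcal D\Big(\frac{q\cdot e}{Q(y)}\Big)=\frac{Q(x)+dq\cdot e}{Q(y)}-\frac{dQ(y)\,(q\cdot e)}{Q(y)^2},\\
\omega_2&=\exp\Big(-\tfrac12\mathcal D\big((x+y)\cdot e\big)\Big)=e^{(y\cdot y-|x|^2)/2}\exp\Big(-\tfrac12(dx+dy)\cdot e\Big),\\
\omega_3&=1+\mathcal D\Big(\frac{\bar y\cdot e}{\langle y\rangle^2}\Big)=\frac{1+x\cdot\bar y}{\langle y\rangle^2}+d\Big(\frac{\bar y}{\langle y\rangle^2}\Big)\cdot e .
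\end{aligned}$$
Set $s=(n+1)D+n+1$, $\omega=\omega_1^n\omega_2\omega_3^s$ and $\Omega=T(\omega)$. Each term of $\omega$ has equal form degree and degree in $e$, so $\Omega$ is a $2n$-form.

Write $M=Q(x)+dq\cdot e$ and $N=dQ(y)(q\cdot e)$. Since $N^2=0$,
$$\omega_1^n=\frac{Q(y)M^n-nM^{n-1}N}{Q(y)^{n+1}}.\tag{6}$$
The numerator has polynomial coefficients of degree at most $nD$ in $x$ and at most $(n+1)D$ in $y$. The second factor of $\omega_2$ has constant coefficients. The coefficients of $\omega_3$ are affine in $x$, with coefficients of size $O(1/\langle y\rangle)$. Since $nD+s=k$ and $(n+1)D-s=-n-1$, all coefficients of $\omega$, and hence of $\Omega$, have the form (4).

Formula (6) also shows that every term of $\omega$ of degree less than $n$ in $e$ contains the factor $Q(x)$.

Finally, each $\omega_i$ equals $1$ plus $\mathcal D$ of a smooth element. For $\omega_2$, use $\exp(\mathcal Db)=1+\mathcal D\big(b\sum_{j\ge0}(\mathcal Db)^j/(j+1)!\big)$. Products preserve this property, because
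$$(1+\mathcal D\theta_1)(1+\mathcal D\theta_2)=1+\mathcal D(\theta_1+\theta_2+\theta_1\mathcal D\theta_2).$$
Thus $\omega=1+\mathcal D\theta$ with $\theta$ smooth on $X$, and $\mathcal D\omega=0$.

**Localization to the diagonal.** On $\{u\ne0\}$, let $b=(\bar u\cdot e)/|u|^2$. Then $\mathcal Db$ is $1$ plus a nilpotent element. So $v=b(\mathcal Db)^{-1}$ is defined and satisfies $\mathcal Dv=1$. Every term of $v$ has degree at least one in $e$, and its coefficients are bounded on $\{|u|\ge1\}$.

Up to sign, $T(v)$ is the pullback by $u$ of the Bochner–Martinelli form
$$\frac{(n-1)!}{|u|^{2n}}\sum_j(-1)^{j-1}\bar u_j\Big(\bigwedge_{l\ne j}d\bar u_l\Big)\wedge du_1\wedge\dots\wedge du_n.$$
This form is closed, and its integral over a sphere about $0$ has modulus $(2\pi)^n$.

Choose a smooth function $\chi(u)$ that equals one near $0$ and is supported in $\{|u|<\epsilon\}$. Put
$$\omega_\chi=1-\mathcal D\big((1-\chi)v\big)=\chi+d\chi\,v.$$
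This element is smooth, is supported in $\{|u|<\epsilon\}$, and satisfies $\mathcal D\omega_\chi=0$. We have $T(\omega_\chi)=d\chi\wedge T(v)=u^*\Theta$ for a form $\Theta$ that satisfies (i), by Stokes' formula. Moreover,
$$\omega-\omega_\chi=(1-\omega_\chi)\omega+(\omega-1)\omega_\chi=\mathcal D\big((1-\chi)v\omega+\theta\omega_\chi\big).$$
By (5), $\Omega=u^*\Theta+d\Lambda$ with $\Lambda=T\big((1-\chi)v\omega+\theta\omega_\chi\big)$.

Where $|u|\ge\epsilon$, we have $\Lambda=T(v\omega)$. Only terms of $\omega$ of degree less than $n$ in $e$ contribute, which gives (ii). The bounds on $v$ and $\omega$ give (iii). ∎

**Proof of Theorem 1.** The function $F$ takes finitely many values on $\{Q\neq0\}$, so we may assume it is bounded. Fix $y_0\in\mathbb R^n$ with $Q(y_0)\ne0$, and fix $0<a<|\Psi(y_0)|$. Let $\rho>|y_0|$ be large enough for (3). Take the chain $\Gamma$ of Lemma 2 for the cell containing $y_0$.

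Choose $\epsilon<1$ smaller than the distance between the disjoint compact sets $K$ and $\{x\in\mathbb R^n\cap\bar B:Q(x)=0\}$. Let $F_A$ be the value of $F$ on the cell $A$. Triangulate the closed cells and form the chain $\Sigma=\sum_AF_A\bar A$, so that $\Sigma\cdot\Gamma=F(y_0)$.

The boundary of $\Sigma\times\Gamma$ has three parts. On all of them $|\Psi(y)|\ge a$.

1. Where $Q(x)=0$, we have $|u|\ge\epsilon$, so $\Lambda=0$ by (ii).
2. Where $|x|=\rho$, condition (3) gives $|u|\ge1$. By (iii) and Lemma 2, the integral of $\Lambda$ is at most $Ca^{-1}\|F\|_\infty\rho^{k+n-1}e^{-\rho^2/2}$ in modulus.
3. Where $y\in L$, condition (3) gives $|\operatorname{Im}y|>1$, so again $|u|\ge1$. The integral is at most $Ca^{-1}\|F\|_\infty\rho^{-n-1}\rho^{n-1}$ in modulus.

Apply Stokes' formula and (2) to $\Omega=u^*\Theta+d\Lambda$. As $\rho\to\infty$ with $Q,F,a$ fixed, we obtain
$$(2\pi)^n|F(y_0)|\le\Big|\int_{\Sigma\times\Gamma}\Omega\Big|+o(1).$$

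Now integrate over $y\in\Gamma$ first. By (4) and Lemma 2,
$$\int_{\Sigma\times\Gamma}\Omega=\int_{|x|<\rho}F(x)P_\rho(x)e^{-|x|^2/2}\,dx,$$
where $P_\rho$ is a complex polynomial of degree at most $k$ with coefficients bounded by $C/a$. Because this bound is independent of $\rho$, extending the integral to $\mathbb R^n$ changes it by $o(1)$. The extended integral has modulus at most $(2\pi)^{n/2}\|P_\rho\|_2\|\Pi_kF\|_2$.

Letting $\rho\to\infty$ gives $a|F(y_0)|\le C\|\Pi_kF\|_2$. Letting $a$ increase to $|\Psi(y_0)|$ proves the theorem. ∎

### B.2 Certification Using Finite-Order Information

**Proof of Theorem 2.** Let $F(w)=f(x+\sigma w)_c-f'(x+\sigma w)_c$, so that $|F|\le1$. In suitable orthonormal coordinates, $F$ depends on $m$ variables with $1\le m\le2n$, and we regard it as a function on $\mathbb R^m$.

It is locally constant off the zero set of a polynomial $Q$ of degree at most $2D$, namely the product of the two boundary polynomials. Normalize $\|Q\|_2=1$. Since $(2m+1)2D+m+1\le13nD=k$, Theorem 1 and (1) give
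$$|F(w)|\le C\eta\,|Q(w)|^{-m-1}e^{|w|^2/2}.\tag{7}$$

*(a)* Put $b=2(m+1)D+1$, so that $b<k$. Use $|F|\le|F|^{1/k}$, then (7), then Hölder's inequality with exponents $b/(b-1)$ and $b$:
$$\mathbb E|F(Z)|\le(C\eta)^{1/k}\Big(\mathbb E|Q(Z)|^{-b/(2Dk)}\Big)^{(b-1)/b}\Big(\mathbb E\,e^{b|Z|^2/(2k)}\Big)^{1/b}.$$
Since $b/k<1$, anti-concentration bounds the first expectation in terms of $n,D$. The second equals $(1-b/k)^{-m/2}$.

*(b)* Let $R=|z-x|/\sigma$, and let $\delta$ be the projection of $(z-x)/\sigma$ onto $\mathbb R^m$. Then $g(z)_c-h(z)_c=\mathbb EF(\delta+Z)$.

Translation by $-\delta$ has norm at most $C(1+R)^{2D}$ on polynomials of degree at most $2D$. Hence $\|Q(\delta+\cdot)\|_2\ge(1+R)^{-2D}/C$. By anti-concentration and the Gaussian tail bound, there is $t=t(n,D,\tau)$ such that, with probability at least $1-\tau/2$,
$$|Z|\le t\quad\text{and}\quad|Q(\delta+Z)|\ge(1+R)^{-2D}/t.$$
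On this event, (7) gives
$$|F(\delta+Z)|\le\eta\exp\big(R^2/2+C_1(1+R)\big),\qquad C_1=C_1(n,D,\tau).$$
If $R\le\sqrt{2\log(1/\eta)}-C'$, then $\eta\le\exp(-R^2/2-C'R-C'^2/2)$. For large enough $C'$, the displayed bound is then at most $\tau/2$. The complementary event contributes at most $\tau/2$. ∎

## C Theoretical Case Study: Rotationally Symmetric and Linear Classifiers

**Proof of Proposition 1.** Identify $\mathbb R^n$ with $\mathbb C^{n/2}$ and put $m=D/2$, which is even. Define
$$Q(z)=\sum_{j=1}^{n/2}|z_j^m-1|^2-\frac12,\qquad F(z)=\mathbf 1[Q(z)<0]\prod_{j=1}^{n/2}\operatorname{sign}\operatorname{Re}\big(z_j^{m/2}\big).$$
The real polynomial $Q$ has degree $D$. Where $Q<0$, we have $\operatorname{Re}z_j^m>0$, so $\operatorname{Re}z_j^{m/2}\ne0$. Thus $F$ is locally constant on $\{Q\ne0\}$.

Multiplying one coordinate by $e^{2\pi i/m}$ preserves $Q$ and every centered isotropic Gaussian, and reverses the sign of $F$. The moment of $F$ against $\prod_jz_j^{a_j}\bar z_j^{b_j}$ therefore vanishes unless $a_j-b_j\equiv m/2\pmod m$ for every $j$. This requires total degree at least $(n/2)(m/2)=nD/8$.

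For $\lambda>0$, let $f$ output class 2 where $F(z/\lambda)=-1$, and let $f'$ output class 2 where $F(z/\lambda)=1$. Both output class 1 elsewhere. By (1), their smoothings have the same derivatives at $0$ of all orders below $nD/8$.

Now $F=0$ near the origin and $F=1$ near $(1,\dots,1)$. For large $\lambda$, both smoothings predict class 1 at the origin. At $\lambda(1,\dots,1)$, the first predicts class 1 and the second predicts class 2. This point lies in $\mathbf S^g(0)$ but not in $\mathbf{SR}_k(0)$. ∎

**Proof of Proposition 2.** Normalize $x=0$ and $\sigma=1$. Put $R=\sqrt{2\log(1/\eta)}+1$, and compare the zero function with $F(y)=\mathbf 1[y_1>R]$. The smoothing of $F$ crosses $1/2$ at distance $R$.

Let $\varphi$ be the standard normal density. Then $\mathbb EF(Z)\le e^{-R^2/2}$, and $\mathbb E[F(Z)\mathrm{He}_j(Z_1)]=\mathrm{He}_{j-1}(R)\varphi(R)$ for $j\ge1$. Hence
$$\|\Pi_kF\|_2\le C_kR^ke^{-R^2/2}\le C_kR^ke^{-(R-1)}\eta,$$
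which is at most $\eta$ when $\eta$ is small. ∎

## D Proofs for Numerical Estimation of Finite-Order Information

**Proof of Theorem 3.** Normalize $x=0$ and $\sigma=1$, and write $f$ for its $c$-th coordinate. Put $k=13nD$. Each step that samples uses fresh samples. The spectral step follows the approach of [11, 15, 16]; Theorem 2 is what justifies it for $\mathcal F_{n,D}$. In Steps 1–3 we analyze the case $f\in\mathcal F_{n,D}$.

*Step 1: Estimate the derivatives.* Let $\hat P$ be the polynomial of degree at most $k$ whose normalized Hermite coefficients are the empirical ones from $N_1$ samples. Then
$$\mathbb E\|\hat P-\Pi_kf\|_2^2\le\binom{d+k}{k}\Big/N_1.$$
With $N_1=\lceil3\binom{d+k}{k}/(\alpha\eta^2)\rceil$, the error is at most $\eta$ with probability at least $1-\alpha/3$. We choose $\eta$ below.

*Step 2: Find the features.* Let $W$ be spanned by the top $n$ eigenvectors of $\mathbb E[\nabla\hat P\,\nabla\hat P^{T}]$. This matrix is computed from the coefficients of $\hat P$.

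The polynomial $\Pi_kf$ depends only on some $n$-dimensional subspace $V$. Also, $\mathbb E|\nabla P|^2\le k\|P\|_2^2$ whenever $\deg P\le k$. By the choice of $W$,
$$\mathbb E|\nabla_{W^\perp}\hat P|^2\le\mathbb E|\nabla_{V^\perp}\hat P|^2\le k\eta^2.$$
The Gaussian Poincaré inequality then puts $\Pi_kf$ within $(1+\sqrt k)\eta$ of a function on $W$.

Write $Z=(U,Y)\in W\times W^\perp$, and let $Y'$ be an independent copy of $Y$. As functions of $(U,Y,Y')$, both $f(U,Y)$ and $f(U,Y')$ come from classifiers in $\mathcal F_{n,D}$. Applying $\Pi_k$ to their difference gives $(\Pi_kf)(U,Y)-(\Pi_kf)(U,Y')$, which has norm at most $\sqrt2(1+\sqrt k)\eta$. By Theorem 2(a), choosing $\eta=\varepsilon^k/C_2(n,D)$ with $C_2$ large ensures
$$\mathbb E|f(U,Y)-f(U,Y')|\le\varepsilon/16.\tag{8}$$

*Step 3: Fit a table.* Divide each of $n$ orthonormal coordinates of $W$ into $m=\lceil16nD/\varepsilon\rceil$ intervals of equal Gaussian mass. This gives $m^n$ boxes. Let $U'$ be a conditionally independent copy of $U$ given its box.

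On almost every line in a given direction, $f$ has at most $D$ breakpoints. It is therefore constant on all but $D$ of the $m$ intervals on that line. Changing $U$ to $U'$ one coordinate at a time gives
$$\mathbb E|f(U,Y')-f(U',Y')|\le nD/m\le\varepsilon/16.$$
Let $\bar f$ be the conditional mean of $f$ given the box. This bound, (8) and Jensen's inequality give $\mathbb E|f-\bar f|\le\varepsilon/8$.

On each box $\mathcal B$, let $\hat f$ be the empirical mean of $m^nf(Z)\mathbf 1[U\in\mathcal B]$ over $N_2$ samples, clipped to $[0,1]$. Then $\mathbb E\|\hat f-\bar f\|_2^2\le m^n/N_2$. With $N_2=\lceil192m^n/(\alpha\varepsilon^2)\rceil$, we have $\|\hat f-\bar f\|_2\le\varepsilon/8$ with probability at least $1-\alpha/3$. In that case $\mathbb E|f-\hat f|\le\varepsilon/4$.

*Step 4: Validate.* Estimate $\mathbb E|f-\hat f|$ from $\lceil8\varepsilon^{-2}\log(6/\alpha)\rceil$ samples. Return $\hat f$ if the estimate is at most $\varepsilon/2$, and abstain otherwise. For every $f$, Hoeffding's inequality makes the estimate accurate to $\varepsilon/4$ with probability at least $1-\alpha/3$.

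Completeness follows by a union bound. For soundness, suppose only that the estimate in Step 4 is accurate. Then any returned $\hat f$ satisfies $\|f-\hat f\|_2^2\le\mathbb E|f-\hat f|\le\varepsilon$. For $|z|\le R$, Cauchy–Schwarz gives
$$|g(z)_c-\hat g(z)|=\Big|\mathbb E\big[(f-\hat f)(Z)\,e^{z\cdot Z-|z|^2/2}\big]\Big|\le\sqrt\varepsilon\,e^{R^2/2}=\tau.$$
The sample sizes and the number of operations in all four steps are at most $C(n,D)\,\alpha^{-1}(d/\varepsilon)^{O(nD)}$. ∎
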